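\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}\newcommand{\EE}{\mathbb{E}}
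\newcommand{\ind}{\mathbf{1}}

\title{\textbf{On the optimal error exponent and exact recovery threshold under representation-aware stochastic block model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Individual-level fairness in graph clustering can be specified by a \emph{representation graph} $\cR$: the neighbors of each node in $\cR$ must be spread proportionally over the clusters. Gupta and Dukkipati introduced a stochastic block model for this setting. For $d$-regular $\cR$ on $N$ nodes, they bounded the error of constrained spectral clustering by a quantity that decays polynomially in an eigengap. We determine the optimal error in their model. Let $I$ be the Chernoff information that the edges at one node carry about its label, and let $d_*=\min\{d,N-d\}$, with $d_*=N$ if $d=N$. Under an eigengap condition with no logarithmic factor in $N$, the minimax error exponent is $\max\{I,\,2I-\ln d_*\}$, and the minimax threshold for exact recovery is $I=\frac12\ln(Nd_*)$. For unconstrained block models, the corresponding exponent is $I$ and the threshold is $I=\ln N$. Thus, individual-level constraints can double the exponent and halve the threshold. The upper bound is attained by a polynomial-time algorithm that does not know the edge probabilities. The lower bound applies to all estimators and to every feasible degree $d$.
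\end{abstract}

\section{Introduction}

A fairness constraint is usually regarded as a cost, since it rules out partitions that may fit the data well. When the planted clusters satisfy the constraint, however, it also carries information about them. A population-level constraint supplies a few equations on the labels. An individual-level constraint supplies equations at every node, and so it may change the statistical limits of the problem.

Gupta and Dukkipati \cite{GD22a,GD22b} formulated such a constraint, together with the representation-aware stochastic block model ($\cR$-SBM), and proved that two spectral algorithms are weakly consistent in this model. Their theorems leave open how small the error can be and when all the labels can be recovered. This paper answers both questions in the minimax sense, with sharp constants.

\subsection{Problem setting and applications}

We observe a similarity graph $\cG$ and a representation graph $\cR$ on the same $N$ nodes. There are $K$ hidden clusters. Every node has $d$ representatives in $\cR$, itself included, and $d/K$ of them lie in each cluster. The probability of an edge in $\cG$ depends on whether its endpoints share a cluster and on whether they are adjacent in $\cR$. The applications proposed in \cite{GD22a} are fair clustering without observed sensitive attributes, and load balancing.

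Let $p$ be the largest edge probability, and let $\gamma$ be the eigengap of the expected Laplacian on the subspace allowed by the constraint. Theorem 4.1 of \cite{GD22a} bounds the fraction of misclustered nodes by $O(pN\ln N/\gamma^2)$, provided that $\gamma^2\gtrsim pNK\ln N$ and $p\gtrsim \ln N/N$. The theory of unconstrained block models suggests that the best possible error is about $e^{-I}$. This is the error of testing one node's label from its own edges when all the other labels are known. The next example suggests that the constraint allows a smaller error.

\begin{example}\label{ex:pairs}
Let $K=d=2$, so that the nodes come in pairs with one member in each cluster. An estimator that respects the constraint can err only by exchanging the two members of a pair. The edges at both nodes testify against the exchange, so one expects an error of about $e^{-2I}$. If $\cR$ consists of cliques of size $d$, a node has $d/2$ possible partners for an exchange, and the prediction becomes $\min\{e^{-I},de^{-2I}\}$.
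\end{example}

In a general $\cR$, neighborhoods overlap in an arbitrary way, and the constraints do not split into small independent problems. We show that the rate predicted by Example \ref{ex:pairs} is nevertheless attainable in polynomial time.

\subsection{Contributions and results}

We make three contributions. First, in Section \ref{sec:alg}, we propose an algorithm in which every node solves a transportation problem on a balanced set that contains it, and keeps only its own label from the solution.

Second, Theorem \ref{thm:upper} shows that the error exponent of this algorithm is at least
\[
E=\max\{I,\;2I-\ln d_*\},
\]
up to a factor arbitrarily close to one. The theorem needs no structure in $\cR$ beyond that assumed in \cite{GD22a}. It allows $K$ to grow, and it covers similarity graphs whose average degree tends to infinity arbitrarily slowly.

Third, Theorem \ref{thm:lower} gives a matching lower bound for every feasible $d$. Together, the theorems identify the minimax risk and the exact recovery threshold (Corollaries \ref{cor:risk} and \ref{cor:exact}). For a concrete case, take $K=2$, $d=N^{\beta+o(1)}$ with $0\le\beta<1$, and $p=O(\ln N/N)$. Suppose that non-neighbors in $\cR$ connect with probability $\kappa\ln N/N$ within clusters and $\kappa'\ln N/N$ across clusters, where $\kappa>\kappa'$. The threshold is then
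\[
(\sqrt{\kappa}-\sqrt{\kappa'})^2=1+\beta .
\]
In the unconstrained model, the right-hand side is $2$ \cite{ABH,MNS}.

Section \ref{sec:conclusion} lists what remains open. The technical lemmas are proved in the supplement that follows the references.

\subsection{Related results}

Kleindessner et al.\ \cite{KSAM} proved the weak consistency of spectral clustering under a population-level constraint, which corresponds to $\cR$ being a union of cliques. The extension to regular $\cR$ is due to Gupta and Dukkipati \cite{GD22a,GD22b}. The error bounds in these papers are polynomial. Bello and Honorio \cite{BH} observed, in a different model, that linear fairness constraints can help exact inference, and gave sufficient conditions for a semidefinite program to succeed.

For unconstrained block models, exact recovery thresholds were found in \cite{ABH,MNS,AS}. The minimax exponent was found in \cite{ZZ} and attained efficiently in \cite{GMZZ}. See \cite{YP,APY} for labeled edges and \cite{LWY,Zhou} for recent rate-optimal procedures. Saad and Nosratinia \cite{SN} study side information that is observed separately for each node. The closest sharp result that we know is that of Esmaeili and Nosratinia \cite{EN}, whose edge probabilities depend on an auxiliary node attribute with a fixed number of values. With two clusters and an observed, evenly split binary attribute, their threshold reads $I=\ln N$, in agreement with ours at $d=N/2$. In all these results, the limit is set by a test for a single node. Our exponent exceeds the single-node exponent whenever $\ln d_*<I$.

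Several of our tools are borrowed. Splitting the graph and refining a rough estimate by likelihood ratios follows \cite{ABH,AS,GMZZ}. Our rough estimate comes from a semidefinite relaxation, which we analyze by the arguments of \cite{GV,CX,FC}; we claim no novelty for that step. Decoding a symbol from one local check, and comparing a channel with an erasure channel, are classical ideas in coding theory \cite{RU}. What is new is the exponent $E$, the local assignment rule that attains it on a general regular $\cR$, and the matching lower bound.

\section{Notation and preliminaries}\label{sec:prelim}

The node set is $[N]=\{1,\dots,N\}$. The symmetric adjacency matrices of $\cG$ and $\cR$ are $\bA$ and $\bR$, with $A_{ii}=0$. The true labels are $\pi:[N]\to[K]$, where $K\ge2$, and $n=N/K$. The loss of an estimate $\hat\pi$ is
\[
M(\pi,\hat\pi)=\min_{\omega}\frac1N\,|\{i:\omega(\hat\pi(i))\ne\pi(i)\}|,
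\]
where $\omega$ ranges over the permutations of $[K]$. This is half of the loss used in \cite{GD22a}. We write $\bI$ and $\bJ$ for the identity and all-ones matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

\subsection{R\'enyi divergence}

Let $D(a,b)=-2\ln\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)$. Suppose that $0\le b\le a\le1-c$, and put $h=\sqrt a-\sqrt b$ and $\phi=\arcsin\sqrt a-\arcsin\sqrt b$. Then $D(a,b)=-2\ln\cos\phi$, $\cos\phi\ge c$, and $h\le\phi\le h/\sqrt c$. On $[0,\phi]$, the derivative of $-2\ln\cos x$ lies between $2x$ and $2x/c$. Hence
\begin{equation}\label{eq:D}
h^2\le\phi^2\le D(a,b)\le h^2/c^2,\qquad e^{D(a,b)}\le c^{-2},\qquad a-b\le2\sqrt a\,h .
\end{equation}

\subsection{Standard tools}

\begin{enumerate}
\item[(T1)] If $\bar Y$ is the average of $\nu$ independent Bernoulli variables and $\mu=\EE\bar Y$, then $\PP(|\sqrt{\bar Y}-\sqrt\mu|\ge u)\le2e^{-\nu u^2}$. This follows from the Chernoff bound and $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.
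\item[(T2)] (Bernstein's inequality \cite{Tropp}.) Let $\mathbf Z_k$ be independent, centered, symmetric $\nu\times\nu$ matrices with $\|\mathbf Z_k\|\le b$ and $\|\sum_k\EE\mathbf Z_k^2\|\le v$. Then $\PP(\lambda_{\max}(\sum_k\mathbf Z_k)\ge u)\le\nu\exp(-u^2/(2v+2bu/3))$.
\item[(T3)] (Grothendieck's inequality; see \cite{GV}.) If $\bX\succeq0$ has unit diagonal, then $|\langle\bW,\bX\rangle|\le2\max_{\bx,\by\in\{\pm1\}^N}\bx^\top\bW\by$.
\item[(T4)] A $10$-approximate solution of Euclidean $k$-means can be found in polynomial time \cite{ANSW}.
\item[(T5)] (\cite[Theorem 6]{ZvZv}.) A sequence of $\nu$ positive integers with even sum, maximum $a$, and minimum $b$ is the degree sequence of a simple graph if $\nu\ge(1+a+b)^2/(4b)$.
\end{enumerate}

\section{Representation constraint and local assignment}\label{sec:alg}

\subsection{Representation constraint}

We work under Assumption 4.1 of \cite{GD22a}.

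\begin{assumption}\label{ass}
$R_{ii}=1$ for all $i$, and every node has exactly $d/K$ neighbors in $\cR$ in each cluster, counting itself.
\end{assumption}

We call such a pair $(\cR,\pi)$ \emph{admissible}. Counting the edges of $\cR$ between two clusters shows that every cluster has size $n$. The \emph{type} of a pair $\{i,j\}$ is $R_{ij}$. Seen from any node, each cluster contains $m_1=d/K$ nodes of type $1$ and $m_0=(N-d)/K$ nodes of type $0$. The \emph{majority type} is $t_*=1$ if $d>N/2$ and $t_*=0$ otherwise, so $m_{t_*}\ge n/2$.

Let $d_*=\min\{d,N-d\}$ if $d<N$, and $d_*=N$ if $d=N$. Every node $i$ lies in a known set $B_i$ that has exactly $d_*/K$ nodes in each cluster. If $d_*=d$, take the neighborhood of $i$ in $\cR$. Otherwise, choose $j$ with $R_{ij}=0$ and take the complement of the neighborhood of $j$.

\subsection{Representation-aware local assignment (\textsc{RepLA})}

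Given scores $\Lambda_{jk}$ for placing node $j$ in cluster $k$, node $i$ solves
\begin{equation}\label{eq:assign}
\max_{\sigma:B_i\to[K]}\ \sum_{j\in B_i}\Lambda_{j\sigma(j)}\quad\text{s.t.}\quad|\sigma^{-1}(k)|=d_*/K\ \ \forall k\in[K].
\end{equation}
The scores will be estimated log-likelihoods. To compute them, we need a rough partition, which we obtain from a subsample $\bA^0$ of $\bA$ by solving
\begin{equation}\label{eq:sdp}
\max_{\bX}\ \langle\bA^0,\bX\rangle\quad\text{s.t.}\quad\bX\succeq0,\quad X_{ij}\ge0,\quad X_{ii}=1,\quad\bR\bX=\tfrac dK\bJ .
\end{equation}
Below, an empty average is $0$ and ties are broken by a fixed rule.

\begin{algo}[\textsc{RepLA}]
\textbf{Input:} $\bA$, $\bR$, $K$, and an accuracy $\delta\in(0,1/10]$. Set $\eta=\delta^2$.
\begin{enumerate}
\item Independently give each unordered pair $\{i,j\}$, $i\neq j$, one mark. The marks \emph{start}, \emph{fit}, $i$, and $j$ have probability $\eta$ each. The mark \emph{score} has probability $1-4\eta$.
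\item Let $\bA^0$ equal $\bA$ on the start pairs and $0$ elsewhere. Solve \eqref{eq:sdp}. Apply $10$-approximate $k$-means with $K$ centers to the rows of the solution to get labels $\pi_0$.
\item For $t\in\{0,1\}$, let $\hat a_t$ be the average of $A_{ij}$ over the fit pairs of type $t$ with $\pi_0(i)=\pi_0(j)$, and let $\hat b_t$ be the average over those with $\pi_0(i)\ne\pi_0(j)$. Put $\hat h_t=\hat a_t^{1/2}-\hat b_t^{1/2}$, and call $t$ \emph{active} if $\sqrt{m_t}\,\hat h_t\ge2$. For active $t$, set
\[
a_t'=(\hat a_t^{1/2}-10\eta\hat h_t)^2,\qquad b_t'=(\hat b_t^{1/2}+10\eta\hat h_t)^2,\qquad D_t'=D(a_t',b_t'),
\]
\[
\ell_t(x)=x\ln\frac{a_t'}{b_t'}+(1-x)\ln\frac{1-a_t'}{1-b_t'} .
\]
For inactive $t$, set $\ell_t=0$ and $D'_t=0$. Let $\hat I=m_0D_0'+m_1D_1'$.
\item If $\eta\sqrt{m_{t_*}}\,\hat h_{t_*}<\sqrt{\ln K}$, set $\pi_1=\pi_0$. Otherwise, hold a vote: $\pi_1(j)$ is the $k$ that maximizes the average of $A_{jv}$ over the nodes $v$ such that $\pi_0(v)=k$ and $\{j,v\}$ has type $t_*$ and mark $j$.
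\item Let $\Lambda_{ik}$ be the sum of $\ell_{R_{ij}}(A_{ij})$ over the $j$ such that $\pi_1(j)=k$ and $\{i,j\}$ is a score pair.
\item If $\ln(2d_*)\le(1-\delta)\hat I$, then for each $i$ solve \eqref{eq:assign} and set $\hat\pi(i)=\sigma(i)$. Otherwise, set $\hat\pi(i)=\arg\max_k\Lambda_{ik}$.
\end{enumerate}
\textbf{Return:} $\hat\pi$.
\end{algo}

\subsection{Comments on the proposed algorithm}

\paragraph*{The vote} The mistakes of $\pi_0$ are few, but they could fill entire neighborhoods of $\cR$. This matters when $d\ll N$ and the pairs of type $1$ carry much of the information. Step 4 replaces these mistakes by conditionally independent ones.

\paragraph*{Computational complexity} The algorithm solves one semidefinite program, one $k$-means problem, and at most $N$ transportation problems. It therefore runs in polynomial time. As usual, we ignore the numerical precision of the semidefinite solver.

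\section{Analysis}

\subsection{$\cR$-SBM}

Fix $1\ge p\ge q\ge r\ge s\ge0$ with $p>0$, and write $(a_1,b_1)=(p,q)$ and $(a_0,b_0)=(r,s)$. In the $\cR$-SBM of \cite{GD22a}, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables. For a pair of type $t$, the mean is $a_t$ if $\pi(i)=\pi(j)$ and $b_t$ otherwise. Put $h_t=\sqrt{a_t}-\sqrt{b_t}$, $D_t=D(a_t,b_t)$, and
\begin{equation}\label{eq:IE}
I=\frac dK\,D(p,q)+\frac{N-d}{K}\,D(r,s),\qquad E=\max\{I,\,2I-\ln d_*\}.
\end{equation}
We also use
\[
\Delta=\sum_tm_t\big(a_t+(K-1)b_t\big)\le pN,\qquad\lambda=\sum_tm_t(a_t-b_t).
\]
Every node has expected degree $\Delta-p$ in $\cG$.

Let $\cL$ be the expected Laplacian of $\cG$, and let the columns of $\bY$ be an orthonormal basis of the null space of $\bR(\bI-\bJ/N)$. As in \cite{GD22a}, $\gamma$ is the difference between the $(K+1)$th and $K$th smallest eigenvalues of $\bY^\top\cL\bY$. If $\bY$ has only $K$ columns, we set $\gamma=\lambda$.

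\subsection{Consistency results}

\begin{theorem}[Error bound for \textsc{RepLA}]\label{thm:upper}
For every $c\in(0,1)$, there is $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$ and $\alpha>0$, the following holds with a constant $C_0=\mathrm{const}(c,\delta,\alpha)$. Let $(\cR,\pi)$ be admissible and $p\le1-c$. Assume at least one of
\begin{enumerate}
\item[\rm(A)] $\gamma^2\ge C_0K^2\Delta$ and $m_{t_*}D_{t_*}\ge C_0\ln K$;
\item[\rm(B)] $\gamma^2\ge C_0\Delta\ln N$.
\end{enumerate}
Then there is an event $\Omega$ with $\PP(\Omega)\ge1-N^{-\alpha}$ such that
\[
\EE\big[M(\pi,\hat\pi)\ind_\Omega\big]\le e^{-(1-4\delta)E}.
\]
In particular, $\PP(M(\pi,\hat\pi)>0)\le Ne^{-(1-4\delta)E}+N^{-\alpha}$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $c\in(0,1)$, there is a constant $C$ with the following property. Let $p\le1-c$ and $N\ge15K$, and suppose that an admissible pair with parameters $(N,K,d)$ exists. Put
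\[
\rho=K^{-2}\exp\big(-E-C(1+\sqrt I)\big).
\]
Then there is a graph $\cR$ such that every estimator $\hat\pi$, even a randomized one that knows $\cR,p,q,r,s$, satisfies
\[
\max_\pi\EE\,M(\pi,\hat\pi)\ge\rho\qquad\text{and}\qquad\min_\pi\PP\big(M(\pi,\hat\pi)=0\big)\le2(N\rho)^{-1/7}.
\]
Here, $\pi$ ranges over the labelings for which $(\cR,\pi)$ is admissible.
\end{theorem}

\subsection{Discussion}

Since $\Delta\le pN$, the hypothesis $\gamma^2\ge\mathrm{const}\cdot pNK\ln N$ of \cite[Theorem 4.1]{GD22a} implies (B) when its constant is large enough. The same is true of the third hypothesis of \cite[Theorem 4.2]{GD22a}, whose normalized gap is $\gamma/(\Delta-p)$. Under (B), Lemma \ref{lem:gap} gives $I\ge C_0\ln N/16$, so the algorithm makes no mistakes with high probability. In fact, $\pi_0$ is then already exact, even if $p>1-c$ (Lemma \ref{lem:start}). We include (B) to cover the range of those theorems. The sharp results come from (A).

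Some condition on the gap is unavoidable. If $r=s$ and $\cR$ is a disjoint union of several cliques, then $\gamma=0$, and the labels in different cliques cannot be aligned however large $I$ is. For statements that are uniform in $\cR$, we use the bound
\[
\gamma\ge\gamma_0:=\frac1K\max\big\{(r-s)(N-2d),\ (p-q)(2d-N),\ N\min\{p-q,r-s\}\big\}
\]
from Lemma \ref{lem:gap}. The two corollaries concern sequences of parameters with $N\to\infty$ for which admissible pairs exist, $p\le1-c$, and
\begin{equation}\label{eq:regime}
\gamma_0^2/(K^2\Delta)\to\infty .
\end{equation}

\begin{corollary}[Minimax risk]\label{cor:risk}
If $I=O(\ln N)$, then
\[
\inf_{\hat\pi}\ \max_{(\cR,\pi)\text{ admissible}}\EE\,M(\pi,\hat\pi)=\exp\big(-(1+o(1))\max\{I,\,2I-\ln d_*\}\big).
\]
\textsc{RepLA} attains this rate if $\delta\to0$ slowly enough.
\end{corollary}

\begin{corollary}[Exact recovery threshold]\label{cor:exact}
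If $\liminf 2I/\ln(Nd_*)>1$, then \textsc{RepLA} with a small fixed $\delta$ achieves $M=0$ with probability $1-o(1)$, uniformly over admissible pairs. If $\limsup 2I/\ln(Nd_*)<1$, then for every estimator there are admissible pairs on which $\PP(M=0)=o(1)$.
\end{corollary}

\begin{proof}[Proof of the corollaries]
By Lemma \ref{lem:gap} and \eqref{eq:regime}, for each fixed $C_0$, condition (A) eventually holds for all admissible pairs. The same lemma gives $n\to\infty$ and $I/K^2\to\infty$, so $\rho=e^{-(1+o(1))E}$. For Corollary \ref{cor:risk}, fix $\alpha$ with $N^{-\alpha}\le e^{-E}$ and apply both theorems.

For Corollary \ref{cor:exact}, recall that $1\le d_*\le N$ and let $x>0$. If $2I\ge(1+x)\ln(Nd_*)$, then $E\ge(1+x)\ln N$, and Theorem \ref{thm:upper} applies. If $2I\le(1-x)\ln(Nd_*)$, then $E\le(1-x)\ln N$, so $N\rho\to\infty$, and Theorem \ref{thm:lower} applies.
\end{proof}

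Condition \eqref{eq:regime} costs nothing in the usual regime. Suppose that $K$ is fixed, $q/p$ and $s/r$ are bounded away from one, and $pd=O(rN)$. Then $\gamma_0$, $\Delta$, and $I$ all have order $rN$, so \eqref{eq:regime} says that $I\to\infty$. By Theorem \ref{thm:lower}, this is necessary for the minimax risk to vanish.

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:lower}}

The argument has three parts.
\begin{enumerate}
\item Steps 2--4 give accurate parameters and labels with rare, independent mistakes (Lemmas \ref{lem:gap}--\ref{lem:pair}).
\item A mistake in \eqref{eq:assign} requires a cyclic move of $w\ge2$ nodes, and each such move is favored by the scores with probability about $e^{-wI}$ (Lemma \ref{lem:move}).
\item Some representation graphs have large sets of interchangeable nodes, in which exchanges go undetected at the matching rate (Lemmas \ref{lem:twins} and \ref{lem:overlap}).
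\end{enumerate}
Throughout, $C$ denotes a constant that depends only on $c$ and may change between occurrences. We first take $\delta_0$ small in terms of $c$, and then $C_0$ large in terms of $c,\delta,\alpha$.

Let $X^*_{ij}=\ind\{\pi(i)=\pi(j)\}$. Then $\bP=\bX^*/n$ is the projection onto the span $U$ of the cluster indicators. Put $U'=\{\bx:\bR\bx=0,\ \bP\bx=0\}$, and define $\bS$ by $S_{ij}=(a_t-b_t)X^*_{ij}$ with $t=R_{ij}$.

\begin{lemma}\label{lem:gap}
For all $\bx\in U'$, $\bx^\top(\lambda\bI-\bS)\bx\ge\gamma\|\bx\|^2$. Moreover,
\[
\gamma_0\le\gamma\le2\lambda,\qquad\gamma^2\le4\Delta\min\{\Delta,n,4I\},\qquad\gamma_0^2\le16\Delta\,m_{t_*}D_{t_*}.
\]
\end{lemma}

Under either (A) or (B), the lemma gives
\begin{equation}\label{eq:large}
\Delta\ge C_0/8,\qquad I\ge(C_0/16)\ln K,\qquad n\ge(C_0/4)^{1/3}\ln N .
\end{equation}
For the last inequality under (A), note that $n\ge C_0K^2/4$ means $n^3\ge C_0N^2/4$.

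\subsubsection{Proof of Theorem \ref{thm:upper}}

The next four lemmas assume the hypotheses of the theorem.

\begin{lemma}\label{lem:start}
With probability at least $1-N^{-\alpha}/2$, $\pi_0$ misclusters at most $\eta^3n$ nodes, and under {\rm(B)} it misclusters none. This lemma does not require $p\le1-c$.
\end{lemma}

Let $\cF$ be the $\sigma$-field generated by all the marks and by the entries of $\bA$ on the start and fit pairs. From now on, we rename the estimated clusters by a permutation that best aligns $\pi_0$ with $\pi$. This permutation is $\cF$-measurable.

\begin{lemma}\label{lem:vote}
There is an event $\Omega\in\cF$ with $\PP(\Omega)\ge1-N^{-\alpha}$ on which the following hold.
\begin{enumerate}
\item[\rm(i)] Every type with $m_th_t^2>9$ is active. For every active type, both $\sqrt{a_t}-\sqrt{a_t'}$ and $\sqrt{b_t'}-\sqrt{b_t}$ lie in $[5\eta h_t,15\eta h_t]$.
\item[\rm(ii)] Given $\cF$, the label $\pi_1(j)$ is a function of the entries with mark $j$, and $\PP(\pi_1(j)\ne\pi(j)\mid\cF)\le\eta^3/K$.
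\end{enumerate}
\end{lemma}

Define the deterministic numbers $\tilde D_t=(1-60c^{-3/2}\eta)D_t$ if $m_th_t^2>9$, and $\tilde D_t=0$ otherwise. By \eqref{eq:D}, \eqref{eq:large}, and $\eta=\delta^2$,
\begin{equation}\label{eq:Dtilde}
\sum_tm_t\tilde D_t\ge(1-C\eta)I-C\ge(1-\delta)I .
\end{equation}

\begin{lemma}\label{lem:pair}
On $\Omega$, we have $\tilde D_t\le D_t'\le D_t$, and hence $(1-\delta)I\le\hat I\le I$. Also, $|\ell_t|\le2\ln(1/\eta)$ on $\{0,1\}$. If $x\sim\mathrm{Bern}(a_t)$ and $y\sim\mathrm{Bern}(b_t)$, then, with $\ell_t$ held fixed,
\[
\max\{\EE e^{-\ell_t(x)/2},\EE e^{\ell_t(y)/2}\}\le e^{-\tilde D_t/2},\qquad
\max\{\EE e^{\ell_t(x)/2},\EE e^{-\ell_t(y)/2}\}\le1+6D_t/\eta .
\]
\end{lemma}

The following estimate shows that the exponents of different nodes add, although their scores use the same estimated labels and parameters.

\begin{lemma}\label{lem:move}
Let $i_1,\dots,i_w$ be nodes with distinct labels $k_u=\pi(i_u)$. Let $l_1,\dots,l_w\in[K]$ be distinct, with $l_u\ne k_u$ for all $u$. Then
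\[
\PP\Big(\Omega\cap\Big\{\sum_{u=1}^w(\Lambda_{i_ul_u}-\Lambda_{i_uk_u})\ge0\Big\}\Big)\le e^{-(1-\delta)wI}.
\]
\end{lemma}

Fix a node $i$. We bound the probability of $\Omega\cap\{\hat\pi(i)\ne\pi(i)\}$ in each branch of Step 6.

The first branch can occur on $\Omega$ only if $2d_*e^{-(1-\delta)I}\le1$, and in that case $E=2I-\ln d_*$. Suppose that the solution $\sigma$ of \eqref{eq:assign} has $\sigma(i)\ne\pi(i)$. For each $j\in B_i$ with $\sigma(j)\ne\pi(j)$, draw an arc from $\pi(j)$ to $\sigma(j)$. Both labelings use each label $d_*/K$ times on $B_i$, so every vertex of this multigraph on $[K]$ has equal in-degree and out-degree. The arc of $i$ therefore lies on a simple directed cycle. Let $i_1=i,i_2,\dots,i_w$ be the nodes that form this cycle, where $w\ge2$.

Restoring the true labels of these nodes keeps $\sigma$ feasible. By optimality of $\sigma$, the event in Lemma \ref{lem:move} occurs with $l_u=\pi(i_{u+1})$ and $i_{w+1}=i_1$. There are at most $d_*^{w-1}$ choices of $(i_2,\dots,i_w)$. This branch thus contributes at most
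\[
\sum_{w\ge2}d_*^{w-1}e^{-(1-\delta)wI}\le2d_*e^{-2(1-\delta)I}=2e^{-E+2\delta I}.
\]

The second branch can occur on $\Omega$ only if $\ln(2d_*)>(1-\delta)^2I$, and in that case $E\le(1+2\delta)I+\ln2$. By Lemma \ref{lem:move} with $w=1$, it contributes at most
\[
Ke^{-(1-\delta)I}\le2Ke^{-E+3\delta I}.
\]

By \eqref{eq:large}, $4K\le e^{\delta I}$. Since $I\le E$, we obtain
\[
\PP(\Omega\cap\{\hat\pi(i)\ne\pi(i)\})\le e^{-(1-4\delta)E}\qquad\text{for every }i\in[N].
\]
Averaging over $i$ proves the first claim, and a union bound proves the second. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:twins}
Under the hypotheses of Theorem \ref{thm:lower}, there are a symmetric $\bH\in\{0,1\}^{n\times n}$ with unit diagonal and row sums $m_1$, and disjoint sets $T_1,\dots,T_L\subseteq[n]$ of a common size $\tau$, such that:
\begin{enumerate}
\item[\rm(i)] $\tau\ge d_*/(3K)$ and $L\tau\ge n/9$;
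\item[\rm(ii)] rows of $\bH$ indexed by the same set are equal, and in particular $\tau\le m_1$;
\item[\rm(iii)] $H_{xy}=t_*$ if $x$ and $y$ lie in different sets.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $P_1$ be a product of factors $\mathrm{Bern}(a_t)\otimes\mathrm{Bern}(b_t)$, with at most $m_t$ factors of type $t$. Let $P_2$ be the same product with $a_t$ and $b_t$ exchanged. If $p\le1-c$, then $\sum\min\{P_1,P_2\}\ge\exp(-I-\sqrt{2I}/c)$.
\end{lemma}

\paragraph*{The prior} Identify the nodes with $[n]\times[K]$, and set $R_{(x,k),(y,l)}=H_{xy}$. The labeling $\pi^\circ(x,k)=k$ is admissible. By Lemma \ref{lem:twins}(ii), it remains admissible when labels are rearranged within the sets $T_v\times[K]$.

Fix $\theta\in(0,1]$, and put
\[
\zeta=\frac{\theta^2}{100(1+I)},\qquad\varepsilon=\tfrac12e^{-I-\sqrt{2I}/c},\qquad f=\lceil\zeta\tau\rceil,\qquad g=\min\{f,\lfloor1/\varepsilon\rfloor\}.
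\]
In each of $\lceil\zeta L\rceil$ of the sets $T_v$, choose $\lfloor f/g\rfloor$ disjoint blocks of size $g$. The total number $G$ of blocks satisfies
\[
\zeta^2n/18\le Gg\le1+2\zeta n\le n/2 .
\]
Each block $B$ defines a \emph{group} $B\times\{1,2\}$ of $2g$ \emph{free} nodes. Independently in each group, give label $1$ to a uniformly chosen half and label $2$ to the rest. All other nodes are \emph{fixed} and keep their labels from $\pi^\circ$. It suffices to prove both bounds on average over this prior.

\paragraph*{Erasures} Given the labels, the vectors of entries from the different free nodes to the fixed nodes are independent. The vector of a free node $i$ has a law $P_{i,k}$ that depends only on its label $k\in\{1,2\}$. The fixed nodes with labels $1$ and $2$ come in pairs $(y,1),(y,2)$ that have the same type relative to $i$. The entries to the remaining fixed nodes do not depend on $k$. By Lemma \ref{lem:overlap}, we can therefore write
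\[
P_{i,k}=\varepsilon P_{i}^{\circ}+(1-\varepsilon)P_{i,k}'
\]
with probability laws $P_i^\circ$ and $P'_{i,k}$. Thus, the data can be generated by \emph{erasing} each free node independently with probability $\varepsilon$, and drawing the vector of an erased node from $P_i^\circ$, regardless of its label.

Call a group \emph{ambiguous} if exactly two of its nodes are erased and they have different labels. As $\varepsilon\le1/2$ and $g\varepsilon\le1$, this has probability $g^2\varepsilon^2(1-\varepsilon)^{2g-2}\ge g^2\varepsilon^2/16$. The number $Z$ of ambiguous groups is binomial. Using $g\ge\min\{\zeta d_*/(3K),1/(2\varepsilon)\}$, we get
\begin{equation}\label{eq:EZ}
\EE Z\ge\frac{\zeta^2n}{288}\,g\varepsilon^2\ge\frac{\zeta^3N}{3456K^2}\,e^{-E-2\sqrt{2I}/c}\ge4\theta^6N\rho .
\end{equation}
The last step holds for a large enough constant in $\rho$, because $\ln(1+I)\le\sqrt I$.

Reveal to the estimator the set of erased nodes, and all the labels except those of the erased pairs in ambiguous groups. Conditionally on this information, the orientations $z\in\{0,1\}^Z$ of these pairs are uniform. Let $\PP_z$ be the conditional law of the data. Only the entries between free nodes have a law that depends on $z$.

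\paragraph*{The remaining information} Flipping one bit of $z$ exchanges the labels of two nodes $i$ and $j$, and does not change the law of $A_{ij}$. Apart from $i$ and $j$, their set $T_v\times[K]$ contains at most $2(f-1)\le2\zeta m_1$ free nodes, all of type $1$ relative to both. The other sets contain at most $2(\lceil\zeta L\rceil-1)f\le4\zeta m_{t_*}$ free nodes, all of type $t_*$. The divergences $D_t$ of the affected entries thus sum to at most $12\zeta I$. For neighbors $z,z'$ in the cube, this gives $\sum\sqrt{\PP_z\PP_{z'}}\ge e^{-6\zeta I}$, and so
\begin{equation}\label{eq:TV}
\mathrm{TV}(\PP_z,\PP_{z'})\le\sqrt{1-e^{-12\zeta I}}\le\theta/2 .
\end{equation}

\paragraph*{The two bounds} Two orientations that differ in $k$ bits give labelings at Hamming distance $2k\le n$. A nontrivial permutation of $[K]$ changes at least $2n$ labels, so their distance in the pseudometric $NM$ is also $2k$. Let $\hat z$ be an orientation whose labeling is closest to $\hat\pi$ in this pseudometric. By the triangle inequality, $NM(\pi,\hat\pi)$ is at least the number of bits in which $\hat z$ and $z$ differ.

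Take $\theta=1$. By \eqref{eq:TV}, each bit of $\hat z$ is wrong with conditional probability at least $1/4$. Hence $\EE M\ge\EE Z/(4N)\ge\rho$.

For the second bound, let $\chi=2^{-Z}\sum_z\PP_z(\hat z=z)$. For each $z$, summing over its $Z$ neighbors $z'$ and using \eqref{eq:TV} gives
\[
1\ge\PP_z(\hat z=z)+\sum_{z'}\big(\PP_{z'}(\hat z=z')-\theta/2\big).
\]
Averaging over $z$ yields $\chi\le1/(Z+1)+\theta/2$. A binomial variable satisfies $\EE[1/(Z+1)]\le1/\EE Z$, and $M=0$ implies $\hat z=z$. Therefore, by \eqref{eq:EZ},
\[
\PP(M=0)\le\frac{1}{\theta^6N\rho}+\theta .
\]
If $N\rho\ge1$, choose $\theta=(N\rho)^{-1/7}$. Otherwise, the claim is trivial. \qed

\section{Conclusion}\label{sec:conclusion}

Under the representation constraint, a node cannot be mislabeled on its own: another node in the same balanced set must be mislabeled with it. We showed that one local check per node extracts the full worst-case value of this fact. The result is the exponent $\max\{I,2I-\ln d_*\}$ and the threshold $I=\frac12\ln(Nd_*)$.

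\paragraph*{Individual representation graphs} The lower bound holds for a worst-case $\cR$. A particular graph may have far fewer admissible partitions and allow a larger exponent. We do not determine the exponent of each individual graph, and we do not treat irregular graphs.

\paragraph*{Algorithms} Our guarantees concern \textsc{RepLA}, and not the spectral algorithms of \cite{GD22a}. We have not optimized the constants or the factor $K^2$ in (A), and we report no experiments. It would be useful to know whether the sample splitting can be removed.

\appendix
\section{Supplement: Proof of technical lemmas}

\subsection{Proof of Lemma \ref{lem:gap}}

We have $\EE\bA=q\bR+s(\bJ-\bR)+\bS-p\bI$, so $\cL=\Delta\bI-q\bR-s(\bJ-\bR)-\bS$. Let $\bL_t$ be the Laplacian of the graph formed by the within-cluster pairs of type $t$. Then
\[
\lambda\bI-\bS=\sum_t(a_t-b_t)\bL_t,\qquad0\preceq\bL_t\preceq2m_t\bI,\qquad\bL_0+\bL_1=n(\bI-\bP).
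\]
Assumption \ref{ass} gives $\bR\bP=(d/N)\bJ$. Hence the null space of $\bR(\bI-\bJ/N)$ is $U\oplus U'$. The space $U$ is invariant under $\cL$, with eigenvalues $0$ (once) and $\Delta-\lambda$ ($K-1$ times). For a unit vector $\bx\in U'$,
\[
\bx^\top\cL\bx=\Delta-\lambda+\bx^\top(\lambda\bI-\bS)\bx\ge\Delta-\lambda .
\]
If $U'\ne\{0\}$, it follows that $\gamma$ is the minimum of $\bx^\top(\lambda\bI-\bS)\bx$ over such $\bx$, and so $\gamma\le2\lambda$. Further, $\bx^\top(\bL_0+\bL_1)\bx=n$ and $\bx^\top\bL_t\bx\ge n-2m_{1-t}$, which give $\gamma\ge\gamma_0$. If $U'=\{0\}$, then $\gamma=\lambda\ge\gamma_0$ by inspection.

Next, $\lambda\le\min\{\Delta,n\}$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
\[
\lambda^2\le4\Big(\sum_tm_ta_t\Big)\Big(\sum_tm_th_t^2\Big)\le4\Delta I .
\]
Together with $\gamma\le2\lambda$, these prove the bound on $\gamma^2$. Finally, for $t=t_*$ we have $\gamma_0\le n(a_t-b_t)\le4m_t\sqrt{a_t}\,h_t$. Squaring and using $m_ta_t\le\Delta$ proves the last claim. \qed

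\subsection{Proof of Lemma \ref{lem:start}}

The matrix $\bX^*$ is feasible for \eqref{eq:sdp}. Let $\bX$ be the solution, and put $\bQ=\bI-\bP$, $\xi=\mathrm{trace}(\bQ\bX\bQ)$, and $\bW=\bA^0-\EE\bA^0$.

Summing the rows of $\bR\bX=(d/K)\bJ$ shows that every column of $\bX$ sums to $n$. Also, $0\le X_{ij}\le1$ and $\langle\bX^*,\bX\rangle=n(N-\xi)$. Thus $\bX$ falls short of $\bX^*$ by a total of $n\xi$ within the clusters, and exceeds it by the same total across them:
\begin{equation}\label{eq:l1}
\|\bX-\bX^*\|_F^2\le\|\bX-\bX^*\|_1=2n\xi .
\end{equation}
Since $\bR\bQ\bX=\bR\bX-(d/N)\bJ\bX=0$, the positive semidefinite matrix $\bQ\bX\bQ$ has its range in $U'$. The inner products with $\bR$, $\bJ$, and $\bI$ are constant on the feasible set. Moreover, $\langle\bS,\bX^*\rangle=\lambda N$, and $\lambda\bI-\bS$ vanishes on $U$. By Lemma \ref{lem:gap},
\[
\langle\EE\bA,\bX^*-\bX\rangle=\langle\lambda\bI-\bS,\bX\rangle=\langle\lambda\bI-\bS,\bQ\bX\bQ\rangle\ge\gamma\xi .
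\]
As $\EE\bA^0=\eta\,\EE\bA$, the optimality of $\bX$ gives
\begin{equation}\label{eq:basic}
\eta\gamma\xi\le\langle\bW,\bX-\bX^*\rangle .
\end{equation}

\paragraph*{Case (A)} For sign vectors $\bx,\by$, the quantity $\bx^\top\bW\by$ is a sum of independent centered terms bounded by $2$, with total variance at most $2N\eta\Delta$. By \eqref{eq:large}, $\eta\Delta\ge1$. By (T2), the sum exceeds $6N\sqrt{\eta\Delta}$ with probability at most $e^{-3N}$. A union bound over the $4^N$ choices, (T3), and \eqref{eq:basic} show that, with probability at least $1-e^{-N}$,
\[
\xi\le\frac{24N\sqrt{\eta\Delta}}{\eta\gamma}\le\frac{24n}{\sqrt{\eta C_0}} .
\]

\paragraph*{Case (B)} Put $u=\eta\gamma/8\le\eta\Delta/4$. By (T2), except with probability $4N^2\exp(-\eta\gamma^2/(140\Delta))$, we have $\|\bW\|\le u$ and $|\sum_{j:\pi(j)=k}W_{ij}|\le u$ for all $i,k$. The entries of $\bW-\bQ\bW\bQ=\bP\bW+\bW\bP-\bP\bW\bP$ are then at most $3u/n$ in absolute value. By \eqref{eq:l1} and $\bQ\bX^*=0$,
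\[
\langle\bW,\bX-\bX^*\rangle\le\langle\bW,\bQ\bX\bQ\rangle+6u\xi\le7u\xi .
\]
Together with \eqref{eq:basic}, this forces $\xi=0$.

\paragraph*{Rounding} In both cases, the failure probability is at most $N^{-\alpha}/2$ for large $C_0$. Let $\bar\bX$ be obtained by replacing each row of $\bX$ with its $k$-means center. By \eqref{eq:l1}, $\|\bar\bX-\bX\|_F^2\le20n\xi$, and so $\|\bar\bX-\bX^*\|_F^2\le44n\xi$. Call a node good if its rows in $\bar\bX$ and $\bX^*$ are at distance less than $\sqrt{n/2}$. At most $88\xi\le\eta^3n$ nodes are not good, so every cluster has a good node. Distinct rows of $\bX^*$ are at distance $\sqrt{2n}$, so good nodes of different clusters have different centers. There are only $K$ centers, and hence all good nodes are clustered correctly. \qed

\subsection{Proof of Lemma \ref{lem:vote}}

A type with $m_t<4$ is never active and has $m_th_t^2<9$. In (i), we may therefore consider only types with $m_t\ge4$. Such a type has at least $3Nm_t/8$ within-cluster pairs and at least $3Nm_t/8$ between-cluster pairs. Also, every node forms at least $n/2-1\ge n/3$ pairs of type $t_*$ with each cluster. By the Chernoff bound, the following hold except with probability $(N^2+4)e^{-\eta n/24}$:
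\begin{itemize}
\item for each type with $m_t\ge4$, at least $\eta Nm_t/6$ within-cluster pairs and at least $\eta Nm_t/6$ between-cluster pairs are marked fit;
\item for each node $j$ and each cluster, at least $\eta n/6$ pairs of type $t_*$ between them have mark $j$.
\end{itemize}
Assume also the conclusion of Lemma \ref{lem:start}. Then at most $\eta^3Nm_t$ pairs of type $t$ contain a misclustered node. Consequently, each average in Step 3 has at least $\eta Nm_t/7$ terms, and each average in Step 4 has at least $\eta n/7$ terms. In each average, at most a fraction $7\eta^2$ of the terms have mean $b_t$ in place of the intended $a_t$, or conversely. For $x\in[0,1]$,
\[
\sqrt{(1-x)a_t+xb_t}\ge\sqrt{a_t}-\sqrt x\,h_t,\qquad\sqrt{(1-x)b_t+xa_t}\le\sqrt{b_t}+\sqrt x\,h_t .
\]
The first inequality follows from concavity and the second by squaring. Thus, the square root of the mean of each average is within $3\eta h_t$ of its intended value.

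Condition on the marks and the start entries, and apply (T1) with $u=\eta/\sqrt{m_t}$. Except with probability $8e^{-\eta^3N/7}$,
\begin{equation}\label{eq:fit}
\max\big\{|\hat a_t^{1/2}-a_t^{1/2}|,\ |\hat b_t^{1/2}-b_t^{1/2}|\big\}\le3\eta h_t+\eta/\sqrt{m_t}.
\end{equation}
Let $\Omega$ be the intersection of the events above. It belongs to $\cF$, and $\PP(\Omega)\ge1-N^{-\alpha}$ by \eqref{eq:large}.

By \eqref{eq:fit}, $\sqrt{m_t}\,|\hat h_t-h_t|\le6\eta\sqrt{m_t}\,h_t+2\eta$. Hence a type with $\sqrt{m_t}\,h_t>3$ is active, and an active type has $\sqrt{m_t}\,h_t\ge1$. For an active type, the right side of \eqref{eq:fit} is therefore at most $4\eta h_t$, and $0.9h_t\le\hat h_t\le1.1h_t$. This proves (i).

For (ii), write $t=t_*$. Under (A), $m_th_t^2\ge c^2C_0\ln K$, so $t$ is active and the vote is held. If the vote is not held, then (B) must hold, and $\pi_1=\pi_0=\pi$. If the vote is held, then $t$ is active and $nh_t^2\ge m_t\hat h_t^2/4\ge\ln K/(4\eta^2)$. A mistake at $j$ requires that, for one of its $K$ averages, the square root deviates from the square root of the mean by at least $h_t/4$. By (T1), the conditional probability of this is at most
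\[
2K\exp(-\eta nh_t^2/112)\le2K^{1-1/(448\eta)}\le\eta^3/K,
\]
where the last step holds for all $K\ge2$ once $\eta$ is small. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

For an inactive type, $\tilde D_t=D'_t=0$ and $\ell_t=0$, so the claims about $t$ are trivial. Let $t$ be active, and drop the subscript. By Lemma \ref{lem:vote}(i), $b\le b'<a'\le a$ and $\sqrt{b'}\ge\eta\sqrt a$. Taking $\eta\le c$, we get $|\ell|\le2\ln(1/\eta)$.

Let $\phi$ and $\phi'$ be the angles of Section \ref{sec:prelim} for $(a,b)$ and $(a',b')$. Then $0\le\phi-\phi'\le30\eta h/\sqrt c$, and so
\[
0\le D-D'\le(2\phi/c)(\phi-\phi')\le60c^{-3/2}\eta D .
\]
This gives $\tilde D\le D'\le D$. The bounds on $\hat I$ follow from \eqref{eq:Dtilde}.

The mean of $e^{-\ell/2}$ under $\mathrm{Bern}(a')$ and the mean of $e^{\ell/2}$ under $\mathrm{Bern}(b')$ both equal $e^{-D'/2}$. Since $\ell$ is increasing, $a\ge a'$, and $b\le b'$, the first pair of bounds follows.

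For the second pair, the mean of $e^{\pm\ell/2}$ is an affine function of the Bernoulli parameter, and it is at most $1$ at some point of $[b,a]$. The absolute values of the two slopes satisfy
\[
\max\Big\{\sqrt{\tfrac{a'}{b'}}-\sqrt{\tfrac{1-a'}{1-b'}},\ \sqrt{\tfrac{1-b'}{1-a'}}-\sqrt{\tfrac{b'}{a'}}\Big\}\le\frac{h}{\eta\sqrt a}+\frac{a-b}{c}.
\]
Multiplying by $a-b\le2\sqrt a\,h$ shows that both means are at most $1+2h^2/\eta+4h^2/c\le1+6D/\eta$ throughout $[b,a]$. \qed

\subsection{Proof of Lemma \ref{lem:move}}

Write the sum in the lemma as $\sum_j\Gamma_j$, where
\[
\Gamma_j=\sum_{u:\ \{i_u,j\}\text{ is a score pair}}\ell_{R_{i_uj}}(A_{i_uj})\big(\ind\{\pi_1(j)=l_u\}-\ind\{\pi_1(j)=k_u\}\big).
\]
The $k_u$ are distinct and so are the $l_u$. Hence $\Gamma_j$ has at most two nonzero terms, and they involve different entries of $\bA$. Condition on $\cF$, and work on $\Omega$. For $j\in\{i_1,\dots,i_w\}$, Lemma \ref{lem:pair} gives $e^{\Gamma_j/2}\le\eta^{-2}$.

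Call the other nodes \emph{outside} nodes. For an outside node $j$, the variable $\Gamma_j$ depends only on the entries with mark $j$ and on the score entries $A_{i_uj}$. These sets of entries are disjoint for different outside nodes, so the corresponding $\Gamma_j$ are conditionally independent. Also, $\pi_1(j)$ is conditionally independent of the score entries. Put $y_j=\max_uD_{R_{i_uj}}$ and
\[
F_j=\exp\Big(-\frac12\sum_{u:\ \pi(j)\in\{k_u,l_u\}}\tilde D_{R_{i_uj}}\,\ind\big\{\{i_u,j\}\text{ is a score pair}\big\}\Big)\ge e^{-y_j}.
\]
If $\pi_1(j)=\pi(j)$, a term of $\Gamma_j$ with a plus sign comes from a between-cluster pair, and a term with a minus sign comes from a within-cluster pair. By Lemma \ref{lem:pair}, the mean of $e^{\Gamma_j/2}$ given $\cF$ and $\pi_1(j)$ is then at most $F_j$. If $\pi_1(j)\ne\pi(j)$, this mean is at most $(1+6y_j/\eta)^2$. Since $y_j\le2\ln(1/c)$, Lemma \ref{lem:vote}(ii) gives
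\[
\EE[e^{\Gamma_j/2}\mid\cF]\le F_j\Big[1+\frac{\eta^3}K\big((1+6y_j/\eta)^2e^{y_j}-1\big)\Big]\le F_j\exp(C\eta y_j/K).
\]
Moreover, $\sum_jy_j\le w(dD_1+(N-d)D_0)=wKI$. By Markov's inequality,
\[
\PP\Big(\Omega\cap\Big\{\sum_j\Gamma_j\ge0\Big\}\Big)\le\eta^{-2w}e^{C\eta wI}\ \EE\prod_{j\text{ outside}}F_j ,
\]
where we have dropped the indicator of $\Omega$ on the right.

The product depends only on the marks of the distinct pairs $\{i_u,j\}$ with $j$ outside and $\pi(j)\in\{k_u,l_u\}$. These marks are independent, and a pair of type $t$ contributes the factor
\[
4\eta+(1-4\eta)e^{-\tilde D_t/2}\le e^{-(1-C\eta)\tilde D_t/2}.
\]
For each $u$, the clusters $k_u$ and $l_u$ together contain $2m_t$ nodes of type $t$ relative to $i_u$. At most two of their nodes are not outside. By \eqref{eq:Dtilde}, the probability is therefore at most
\[
\exp\big(-w\,[(1-C\eta)I-C-2\ln(1/\eta)]\big).
\]
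For small $\delta$, we have $C\eta=C\delta^2\le\delta/2$. For large $C_0$, \eqref{eq:large} gives $C+2\ln(1/\eta)\le\delta I/2$. \qed

\subsection{Proof of Lemma \ref{lem:twins}}

Within one cluster of an admissible pair, the pairs of types $0$ and $1$ form simple regular graphs of degrees $m_0$ and $m_1-1$. Hence $nm_0$ and $n(m_1-1)$ are even. Recall that a simple $k$-regular graph on $\nu$ vertices exists whenever $\nu>k$ and $\nu k$ is even. Note also that equal rows and a unit diagonal force $H_{xy}=1$ within each set $T_v$, which gives $\tau\le m_1$.

\paragraph*{Case 1: $m_0=0$} Take $\bH=\bJ$ and $T_1=[n]$.

\paragraph*{Case 2: $m_1\le n/2$} Let $T_1,\dots,T_L$ be $L=\lfloor n/m_1\rfloor-1\ge1$ disjoint cliques of size $m_1$. Between $m_1$ and $2m_1-1$ vertices remain. Put an $(m_1-1)$-regular graph on them, and add all the loops. Here $\tau=m_1=d_*/K$, $L\tau\ge n/3$, and $t_*=0$.

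\medskip
In the remaining cases, $t_*=1$ and $d_*/K=m_0$. We describe the simple $m_0$-regular graph with adjacency matrix $\bJ-\bH$.

\paragraph*{Case 3: $1\le m_0<n/3$} Take $L\ge1$ disjoint complete bipartite graphs with sides of size $m_0$, choosing $L$ so that between $m_0+1$ and $3m_0$ vertices remain. Put an $m_0$-regular graph on the remainder. Let $T_v$ be one side of the $v$th bipartite graph. Then $\tau=m_0$ and $L\tau\ge n/5$.

\paragraph*{Case 4: $n/3\le m_0<n/2$} As $n\ge15$, we have $m_0\ge5$. Put $\tau=\lfloor m_0/2\rfloor$ and $b=m_0-\tau\ge3$. Consider the sequence of length $n-\tau$ in which $m_0$ entries equal $b$ and the rest equal $m_0$. Its sum $m_0(n-2\tau)$ is even, and
\[
n-\tau\ge3b\ge\frac{(3b+1)^2}{4b}\ge\frac{(1+m_0+b)^2}{4b}.
\]
By (T5), some simple graph has these degrees. Add a set $T_1$ of $\tau$ new vertices, each joined to the $m_0$ vertices of degree $b$. The result is $m_0$-regular, and $\tau\ge m_0/3\ge n/9$. \qed

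\subsection{Proof of Lemma \ref{lem:overlap}}

Each factor of type $t$ contributes $e^{-D_t}$ to $\sum\sqrt{P_1P_2}$, so this sum is at least $e^{-I}$. Let $\EE_*$ denote expectation under the law proportional to $\sqrt{P_1P_2}$, and let $\Gamma=\ln(P_1/P_2)$ on its support. By Jensen's inequality,
\[
\sum\min\{P_1,P_2\}=\Big(\sum\sqrt{P_1P_2}\Big)\EE_*e^{-|\Gamma|/2}\ge\exp\Big(-I-\tfrac12\sqrt{\EE_*\Gamma^2}\Big).
\]
Under this law, $\Gamma$ is a sum of independent terms, one for each factor. For a factor of type $t$, put $x=\sqrt{a_t(1-b_t)}$ and $y=\sqrt{b_t(1-a_t)}$. If $y=0$, the term vanishes. Otherwise, it equals $\pm2\ln(x/y)$ with probability $xye^{D_t}$ each, and is zero with the remaining probability. It is therefore centered, and its variance is
\[
8xy\ln^2(x/y)\,e^{D_t}\le8(x-y)^2e^{D_t}=8(1-e^{-D_t})e^{D_t}\le8D_t/c^2 .
\]
Here, we used that the logarithmic mean is at least the geometric mean, and that $x-y=\sin\phi$ in the notation of Section \ref{sec:prelim}. Hence $\EE_*\Gamma^2\le8I/c^2$, which proves the lemma. \qed

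\end{document}
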